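\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Popularity Adjusted Block Models of Bounded Degree\\ Have a Sharp Detectability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the point at which the communities of a Popularity Adjusted Block Model (PABM) of bounded degree become detectable. In the model studied, every vertex has expected degree $d$ and Dirichlet distributed popularities. A parameter $\mu$ measures the contrast in edge density between communities, and a parameter $\gamma$ measures the variation in popularity between vertices. A polynomial-time algorithm beats random guessing whenever $\gamma d+(1-\gamma)\mu\sqrt d>1$. For at most four communities of equal size and all $d$ above an absolute constant, no estimator beats random guessing otherwise. With $K\ge5$ communities the corresponding bound for the Stochastic Block Model is not sharp, but popularity can make it so. For $5\le K\le 8$ exchangeable communities and large degree, the bound turns from not sharp to sharp as $\gamma d$ crosses $(K/2-1)^{1/3}-1$. The main tool is a theorem on sparse Generalized Random Dot Product Graphs: at large degree, their reconstruction matrix solves a Gaussian fixed point equation up to an error much smaller than the cube of its norm.
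\end{abstract}

\section{Introduction}

Communities can be detected only if they leave a trace in the observed graph. For the Stochastic Block Model (SBM) with bounded average degree $d$, that trace disappears at a definite point. With two communities of equal size, an estimator can beat random guessing if and only if $d\mu^2>1$, where $\mu$ is the relative contrast between the edge densities within and between communities \cite{Mas,MNS15,MNS18}. This condition is the Kesten--Stigum bound. It remains exact for three or four exchangeable communities at large degree \cite{MSS}, and it can fail for five or more \cite{BMNN}.

The Popularity Adjusted Block Model (PABM) of Sengupta and Chen \cite{SC} gives each vertex a separate popularity in each community. Koo, Tang and Trosset \cite{KTT} showed that a PABM with $K$ communities is a Generalized Random Dot Product Graph (GRDPG) in dimension $K^2$. They used this fact to design spectral algorithms, and closed by asking what is gained and lost when a graph is assumed to be a PABM. Their recovery guarantees, like the others known for the model, require degrees that grow with the graph. When degrees are bounded, each vertex has $K$ parameters and only a bounded number of edges, so no popularity can be estimated consistently. It is then not clear whether popularity acts as noise or as signal.

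We show that it is signal, and we measure it exactly. Let $\gamma$ be the overdispersion of the popularities. The quantity that takes the place of $\mu\sqrt d$ is
\begin{equation}\label{eq:Delta}
\Delta=\gamma d+(1-\gamma)\mu\sqrt d .
\end{equation}
Communities can be detected in polynomial time when $\Delta>1$. Our central result is the converse: for $K\le4$ and every sufficiently large fixed $d$, they cannot be detected by any method when $\Delta\le1$. For $K\ge5$, popularity also changes the nature of the transition. With five exchangeable communities, for instance, detection is possible below $\Delta=1$ when $\gamma d<0.1447\ldots$, and $\Delta=1$ is the exact threshold when $\gamma d$ is larger.

Section~\ref{sec:spec} computes the spectrum of the PABM as a GRDPG and derives \eqref{eq:Delta}. Section~\ref{sec:alg} gives the algorithm and the matching limits. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} lists what remains open. Theorems~\ref{thm:spec} and~\ref{thm:alg} are proved where they are stated, and the other three theorems are proved in the Appendix.

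\section{Sparse PABMs Have an Explicit Spectrum}\label{sec:spec}

\subsection{Notation and Scope}

Graphs are simple and undirected, with vertex set $[n]$ and adjacency matrix $A$. Given the latent variables, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. All model parameters are known, and they stay fixed as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $J$ for the matrix of ones.

An estimator $\hat z\in[K]^n$ of the labels $z\in[K]^n$ is a possibly randomized function of $A$. Its overlap is
\[
\ov(\hat z,z)=\max_{\pi}\frac1n\,\#\{i:\pi(\hat z_i)=z_i\},
\]
where $\pi$ runs over the permutations of $[K]$. \emph{Weak recovery is possible} if $\liminf_n\E\ov(\hat z,z)>1/K$ for some estimator. It is \emph{impossible} if $\E\ov(\hat z,z)\to1/K$ for every estimator.

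\subsection{Two Models for Graphs of Bounded Degree}

\begin{definition}[Dirichlet PABM]\label{def:pabm}
Let $K\ge2$, $d>1$ and $\gamma\in[0,1)$. Let $M$ be a symmetric stochastic $K\times K$ matrix with positive entries and rows $M_1,\dots,M_K$. Independently for each vertex $i$, draw $z_i$ uniformly from $[K]$, and then draw
\[
p_i\sim\mathrm{Dirichlet}\bigl((\gamma^{-1}-1)M_{z_i}\bigr),
\]
with $p_i=M_{z_i}$ if $\gamma=0$. The popularities and edge probabilities are
\[
\lambda_{i\ell}=\frac{p_{i\ell}}{\sqrt{M_{z_i\ell}}},\qquad P_{ij}=\frac{Kd}{n}\,\lambda_{iz_j}\lambda_{jz_i}.
\]
We put $\mu=\|M-J/K\|$ and define $\Delta$ by \eqref{eq:Delta}.
\end{definition}

In the limit, every vertex has expected degree $d$, and $p_{i\ell}$ is the probability that a neighbor of $i$ belongs to community $\ell$. Equal expected degrees are the usual normalization for weak recovery, since they prevent the degree of a vertex from betraying its label. The Dirichlet law is the conjugate prior for $p_i$. Its first two moments are
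\begin{equation}\label{eq:mom}
\E[p_i\mid z_i=k]=M_k,\qquad \mathrm{Cov}(p_i\mid z_i=k)=\gamma\bigl(\diag(M_k)-M_kM_k^\top\bigr).
\end{equation}
The choice $\gamma=0$ gives an SBM. The choice $\mu=0$ gives a PABM in which all blocks have the same edge density.

\begin{definition}[Sparse GRDPG]\label{def:grdpg}
Let $\nu$ be a law on $\R^r$ with mean zero and identity covariance. Let $R$ be a symmetric matrix such that $\kappa(x,y)=1+x^\top Ry$ is nonnegative and bounded on the support of $\nu$. The sparse GRDPG $(\nu,R,d)$ has independent latent positions $x_i\sim\nu$ and edge probabilities $P_{ij}=\frac dn\kappa(x_i,x_j)$.
\end{definition}

Diagonalizing $\diag(1,R)$ and rescaling the coordinates of $(1,x_i)$ puts this model in the standard form of \cite{RCTP}.

\subsection{The Spectrum of the PABM}

Koo, Tang and Trosset \cite{KTT} factor $P$ through the permutation that exchanges the ordered pairs $(k,\ell)$ and $(\ell,k)$. Writing that permutation in a basis adapted to \eqref{eq:mom} gives every eigenvalue.

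\begin{theorem}\label{thm:spec}
Let $\mu_1,\dots,\mu_{K-1}$ be the eigenvalues of $M$ on the vectors that sum to zero. The Dirichlet PABM is a sparse GRDPG with latent positions $x=(s,g,w)\in\R^{K-1}\times\R^{K-1}\times\R^{(K-1)^2}$ such that:
\begin{enumerate}
\item $s$ is a function of the label, $s_i^\top s_j=K\,1\{z_i=z_j\}-1$, and $\E[(g,w)\mid s]=0$;
\item $R$ is block diagonal. It acts on each coordinate of $w$ as $\gamma$ or $-\gamma$, and on the $a$th coordinates of $s$ and $g$ as
\begin{equation}\label{eq:block}
\begin{pmatrix}\mu_a&\sqrt{\gamma(1-\mu_a^2)}\\ \sqrt{\gamma(1-\mu_a^2)}&-\gamma\mu_a\end{pmatrix}.
\end{equation}
\end{enumerate}
Moreover, $d\|R\|^2>1$ if and only if $\Delta>1$.
\end{theorem}

\begin{proof}
The kernel $nP_{ij}/d$ of the PABM is $\kappa((k,p),(k',p'))=Kp_{k'}p'_k/M_{kk'}$. Give the functions on $[K]^2$ the inner product with weights $M_{k\ell}/K$. The exchange $(\Pi f)(k,\ell)=f(\ell,k)$ is an orthogonal involution of this space. Put $\hat f(k,p)=\sum_\ell f(k,\ell)p_\ell$. If $f$ runs over an orthonormal basis, then $\sum_f f(k,\ell)f(\ell',k')$ equals $K/M_{k\ell}$ when $(k,\ell)=(\ell',k')$ and vanishes otherwise. Hence
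\begin{equation}\label{eq:swap}
\kappa((k,p),(k',p'))=\sum_f\hat f(k,p)\,\widehat{\Pi f}(k',p').
\end{equation}
If $f$ depends on $k$ alone, then $\hat f=f$. If $f$ and $f'$ are orthogonal to all such functions, then \eqref{eq:mom} gives $\E[\hat f\mid z]=0$ and $\E[\hat f\hat f']=\gamma\langle f,f'\rangle$.

Let $u_a$ be eigenvectors of $M$ for the $\mu_a$, orthonormal under the uniform law on $[K]$. Start the basis with
\[
1,\qquad f_a=u_a(k),\qquad f_a'=\frac{u_a(\ell)-\mu_au_a(k)}{\sqrt{1-\mu_a^2}}.
\]
Then $\Pi f_a=\mu_af_a+\sqrt{1-\mu_a^2}\,f_a'$ and $\Pi f'_a=\sqrt{1-\mu_a^2}\,f_a-\mu_af_a'$. Complete the basis with eigenvectors $f_b''$ of $\Pi$. For $\gamma>0$, let $s$, $g$ and $w$ have coordinates $\hat f_a$, $\hat f_a'/\sqrt\gamma$ and $\hat f_b''/\sqrt\gamma$. For $\gamma=0$, let $(g,w)$ be an independent standard normal vector, which does not affect the graph. Both numbered claims now follow from \eqref{eq:swap}.

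The block \eqref{eq:block} has characteristic polynomial $\theta^2-(1-\gamma)\mu_a\theta-\gamma$. Its norm is at least $\sqrt\gamma\ge\gamma$. So $\|R\|$ is the largest root of $\theta^2-(1-\gamma)\mu\theta-\gamma$. This root exceeds $d^{-1/2}$ exactly when the polynomial is negative at $d^{-1/2}$, that is, when $\Delta>1$.
\end{proof}

\section{Algorithms and Limits}\label{sec:alg}

\subsection{Previous Work}

Consistent community detection in the PABM is studied in \cite{SC,NRP,KTT,YLLX}. Dreveton, Liu, Grossglauser and Thiran \cite{DLGT} found the optimal error exponent, and showed that communities can be recovered even when all blocks have the same density. These results concern diverging degrees. Altenburger and Ugander \cite{AU} introduced a closely related block model with Beta distributed preferences. They called the overdispersion \emph{monophily} and showed empirically that it makes labels predictable from friends of friends. We know of no earlier detectability threshold for the PABM.

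For the SBM, the phase diagram was predicted in \cite{DKMZ} and proved for two communities in \cite{Mas,MNS15,MNS18}. The work closest to ours is that of Mossel, Sly and Sohn \cite{MSS}, which builds on \cite{Sly}. It proves that the Kesten--Stigum bound is sharp at large degree for three or four exchangeable communities. Two recent preprints \cite{OA3,OA4} establish the corresponding reconstruction thresholds at every degree, for three communities and for four assortative ones. We take from \cite{Sly,MSS} the plan of pairing a normal approximation with an expansion of the denominator in Bayes' formula. Those papers treat finitely many vertex types and reduce the problem by symmetry to a scalar. The PABM has a continuum of types, an indefinite kernel, and a matrix in place of that scalar.

For high-dimensional Gaussian mixtures, Lesieur et al.\ \cite{LDBKMZ} predicted a change in the order of the transition at $4+2\sqrt\alpha$ clusters, where $\alpha$ is the ratio of sample size to dimension. When $\mu=0$ our limiting equations are theirs with $\alpha=1$, which accounts for the condition $K\ge7$ below.

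\subsection{An Algorithm for Weak Recovery}

Above the threshold we use known tools: centered sums over self-avoiding paths \cite{Mas,MNS18}, evaluated by color coding \cite{AYZ} as in Hopkins and Steurer \cite{HS}. We include the proof because the output must correlate with the labels, and the leading eigenfunctions mix labels with popularities. Write $\theta=\|R\|$.

\begin{algorithm}\label{alg}
Let $L$ be the least even integer with $(d\theta^2)^L\ge n$. Let $\varpi=(L+1)!/(L+1)^{L+1}$, and let $T$ be a large constant.
\begin{enumerate}
\item Draw $\lceil1/\varpi\rceil$ independent uniform colorings of $[n]$ with $L+1$ colors. For a self-avoiding path $\alpha$ of length $L$ in the complete graph, let $\omega_\alpha$ be $1/\varpi$ times the fraction of colorings that give its vertices distinct colors.
\item For $j\ne1$, compute $Y_j=n(d\theta)^{-L}\sum_{\alpha:1\to j}\omega_\alpha\prod_{e\in\alpha}(A_e-d/n)$. Let $y_j$ be $Y_j/T$ clipped to $[-1,1]$, and let $y_1=0$.
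\item Set $\hat z_j=1$ with probability $(1+y_j)/K$. Otherwise choose $\hat z_j$ uniformly from the other labels.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For all $K$, $M$, $\gamma$ and $d$ with $\Delta>1$, Algorithm~\ref{alg} achieves weak recovery in polynomial time.
\end{theorem}

\begin{proof}
We have $L=O(\log n)$ and $\varpi\ge e^{-L-1}$. For one coloring, dynamic programming over sets of colors computes all the sums in $O(2^Ln^2)$ operations. So the running time is polynomial. The weights are independent of the graph, with $\E\omega_\alpha=1$ and $\E\omega_\alpha\omega_\beta\le2$.

Given the positions, $A_{ij}-d/n$ has mean $\frac dnx_i^\top Rx_j$. Integrating over the inner vertices of each path gives
\[
\E[Y_j\,s_1^\top s_j]=(1+o(1))\,\theta^{-L}\tr (R^L)_{ss}\ge c_1>0 .
\]
Here $(R^L)_{ss}$ is the block of $R^L$ indexed by $s$. The bound holds because $L$ is even and, by \eqref{eq:block}, some eigenvector with eigenvalue $\pm\theta$ has a nonzero $s$ part.

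For the second moment, consider paths $\alpha,\beta$ from $1$ to $j$ with $m$ common edges. The vertices of $\alpha$ cut $\beta$ into edges of $\alpha$ and some number $c$ of detours. The union has $2L-m$ edges, and $2L-m-c-1$ vertices other than $1$ and $j$. The ends and lengths of the detours determine the pair up to relabeling, so there are at most $(L+1)^{3c}$ shapes.

The ends of the detours cut the union into at most $3c+1$ chains, each used entirely once or entirely twice. Fix the positions at the ends of a chain of length $l$ and integrate over its interior. For a constant $B$, a chain used once contributes at most $B(d\theta/n)^l$ in absolute value. An edge used twice has conditional mean $\frac dn[(1-2d/n)\kappa+d/n]$, where the bracket is a bounded nonnegative kernel with row integrals at most one. So a chain used twice contributes at most $B(d/n)^l$. One shape therefore contributes at most
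\[
2B^{3c+1}n^{1-c}(d\theta^2)^{-m}
\]
to $\E Y_j^2$. If $c=0$, then $m=L$ and this is at most $2B$. If $c=1$, there are at most $m+1$ shapes for each $m$, and the sum over $m$ converges. The terms with $c\ge2$ sum to $o(1)$. Thus $\E Y_j^2\le c_2$.

Take $T=2Kc_2/c_1$. Since $|Y_j-Ty_j|\le Y_j^2/T$, we get $\E[y_j\,s_1^\top s_j]\ge c_1/(2T)$. For a permutation $\pi$ with $\pi(1)=z_1$,
\[
\Pr\{\pi(\hat z_j)=z_j\}=\frac1K+\frac{\E[y_j\,s_1^\top s_j]}{K(K-1)},
\]
which stays above $1/K$ by a constant.
\end{proof}

\subsection{Limits of Weak Recovery}

\begin{theorem}\label{thm:four}
There is an absolute constant $d_0$ with the following property. For $K\le4$, $d\ge d_0$, and all $M$ and $\gamma$, weak recovery is impossible when $\Delta\le1$.
\end{theorem}

Together, Theorems~\ref{thm:alg} and~\ref{thm:four} give the exact threshold at each such $d$, including the critical case $\Delta=1$. We call the communities \emph{exchangeable} if $M=\mu_0I+(1-\mu_0)J/K$, with $\mu_0$ of either sign. The exchangeable case with $\gamma=0$ is the theorem of \cite{MSS}. For general $M$ and $K=3,4$, Theorem~\ref{thm:four} appears to be new even for the SBM.

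\begin{remark}
Theorems~\ref{thm:spec} and~\ref{thm:alg} use nothing about the law of the probability vector $p_i$ except \eqref{eq:mom}. So for $K\le4$ and $d\ge d_0$, the condition $\Delta>1$ is necessary and sufficient for weak recovery to be possible under every popularity law with those two moments.
\end{remark}

For more communities, the answer depends on how much of the signal comes from popularity.

\begin{theorem}\label{thm:five}
Let there be $K\ge5$ exchangeable communities, and put $t_K=(K/2-1)^{1/3}-1$.
\begin{enumerate}
\item[(a)] Let $\mathcal I$ be a compact set of numbers $t$ with $t_K<t<2/(K-4)$. There is $d_0$ such that weak recovery is impossible whenever $d\ge d_0$, $\gamma d\in\mathcal I$ and $\Delta\le1$.
\item[(b)] Let $t\in[0,1]$. Suppose that $t<t_K$, or that $t=1$ and $K\ge7$. There are $\varepsilon>0$ and $d_0$ such that weak recovery is possible whenever $d\ge d_0$, $|\gamma d-t|\le\varepsilon$ and $\Delta\ge1-\varepsilon$.
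\end{enumerate}
\end{theorem}

For $\Delta\le 1$, the estimator in (b) is a draw from the posterior, which we do not claim can be computed efficiently.

The impossibility results rest on a statement about general sparse GRDPGs. The local limit of $(\nu,R,d)$ is a random tree. Its root has position $x\sim\nu$, and the children of a vertex at $y$ form a Poisson process of intensity $d\,\kappa(y,y')\nu(dy')$. Let $\bar x_k$ be the conditional mean of $x$ given the first $k$ generations of the tree and the positions in generation $k$. By the Markov property, the matrices $Q_k=\E[\bar x_k\bar x_k^\top]$ decrease. We call their limit $Q$ the \emph{reconstruction matrix}.

For $S\succeq0$, $x\sim\nu$ and an independent standard normal vector $\xi$, define
\[
F_\nu(S)=\E[\bar x\bar x^\top],\qquad\text{where }\bar x=\E[x\mid S^{1/2}x+\xi].
\]
This map is increasing in the semidefinite order, because the observation for a smaller $S$ can be simulated from that for a larger one.

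\begin{theorem}\label{thm:gauss}
For every $r$, $B$ and $\varepsilon>0$ there is $d_0$ with the following property. Let $(\nu,R,d)$ be a sparse GRDPG in $\R^r$ with $d\ge d_0$ and
\begin{equation}\label{eq:reg}
\int e^{|x|^2/B}\,\nu(dx)\le B,\qquad 0\le\kappa\le B,\qquad d\|R\|^2\le1.
\end{equation}
Then $\|Q-F_\nu(d\,RQR)\|\le\varepsilon\|Q\|^3$.
\end{theorem}

The cube is what makes the threshold exact. A normal approximation alone gives an error $\varepsilon$, which can show that $Q$ is small but not that it is zero.

\section{Examples}\label{sec:ex}

\begin{example}
For gender in the Amherst College friendship network, Altenburger and Ugander \cite{AU} report within-class edge fractions of $0.55$ and $0.51$ and an overdispersion of $0.04$. These suggest $K=2$, $\mu=0.06$ and $\gamma=0.04$. An SBM with this $\mu$ is detectable only when $d>277$. The Dirichlet PABM has the same block densities, and by Theorem~\ref{thm:alg} it is detectable once $d\ge19$.
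\end{example}

\begin{example}
The table summarizes Theorems~\ref{thm:four} and~\ref{thm:five} for exchangeable communities at large degree. It is indexed by $t=\gamma d\in[0,1]$, the part of the threshold $\Delta=1$ that popularity supplies.
\begin{center}
\begin{tabular}{c|l|l}
\hline
$K$&$\Delta=1$ is the exact threshold&recovery is possible below $\Delta=1$\\
\hline
$2,3,4$&all $t$&never\\
$5$&$0.1447\ldots<t\le1$&$t<0.1447\ldots$\\
$6$&$0.2599\ldots<t<1$&$t<0.2599\ldots$\\
$7$&$0.3572\ldots<t<2/3$&$t<0.3572\ldots$, and $t$ near $1$\\
$8$&$0.4422\ldots<t<1/2$&$t<0.4422\ldots$, and $t$ near $1$\\
$\ge18$&never&all $t$\\
\hline
\end{tabular}
\end{center}
With seven or eight communities, the bound fails to be sharp for edge density alone and for popularity alone, yet it is sharp for a suitable mixture of the two.
\end{example}

\section{Discussion}\label{sec:disc}

The GRDPG form of the PABM determines its detectability threshold in a regime where the latent positions cannot be estimated consistently. Popularity enters through the off-diagonal entry of \eqref{eq:block}, which couples the label of a vertex to the popularities of its neighbors. This coupling enlarges the leading eigenvalue. It also mixes a nearly normal variable into the leading eigenfunctions and so lowers their skewness, which is why the bound can be sharp beyond four communities.

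Several cases remain open. The constants $d_0$ are not explicit. Some restriction on the degree is needed when $K=4$, even for the SBM (see \cite{MSS}), but we expect that none is needed when $K=2$. Theorem~\ref{thm:five} does not decide the boundary value $t=t_K$, the point $(K,t)=(6,1)$, or part of the range of $t$ for $7\le K\le17$. Finally, we have assumed equal expected degrees. If degree and popularity are dependent, the degrees carry information about the popularities, and the threshold may move.

\appendix
\section{Proofs of Theorem~\ref{thm:four}, Theorem~\ref{thm:five}, and Theorem~\ref{thm:gauss}}

\subsection{The Gaussian approximation}\label{app:gauss}

Assume \eqref{eq:reg}. In this subsection, constants depend only on $r$ and $B$. Fix $k$, and let $\rho$ be $d$ times the law of $m=R\bar x_k$. Then $\int m\,d\rho=0$, and $|x^\top m|\le B$ for $x$ in the support of $\nu$. Put
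\[
S=S_k=\int mm^\top d\rho=d\,RQ_kR,\qquad
\tau=\tau_k=\Bigl|\int m^{\otimes3}d\rho\Bigr|+\int|m|^4d\rho .
\]
We have $\|S_k\|\le\|Q_k\|\le1$. By Jensen's inequality,
\begin{equation}\label{eq:lyap}
\tau\le\int(|m|^3+|m|^4)\,d\rho\le Cd^{-1/2}.
\end{equation}

Given the root position $x$, the observations in the subtrees of the children form a Poisson process. Its intensity has density $1+x^\top m$ with respect to $d$ times the unconditional law of one such observation. Let $\E_0$ denote expectation under a Poisson process $\{m_j\}$ of intensity $\rho$, and let $\E_G$ denote expectation over a standard normal $\xi$. The likelihood ratios of the tree experiment and of the Gaussian experiment are, respectively,
\[
L_x=\prod_j(1+x^\top m_j)\qquad\text{and}\qquad L_x=\exp\bigl(x^\top S^{1/2}\xi-\tfrac12x^\top Sx\bigr).
\]
In either experiment, define
\[
Z=\int L_x\,d\nu,\quad D=Z-1,\quad N=\int xL_x\,d\nu,\quad V=\int(1+|x|^4)L_x\,d\nu .
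\]
The observation has density $Z$ and the posterior mean is $N/Z$. Therefore, with $0/0=0$,
\begin{equation}\label{eq:bayes}
Q_{k+1}=\E_0\frac{NN^\top}{Z},\qquad F_\nu(S)=\E_G\frac{NN^\top}{Z},\qquad \frac{|N|^j}{Z^{j-1}}\le V\quad(j=2,3,4),
\end{equation}
the last by Jensen's inequality.

\begin{lemma}\label{lem:mom}
Give $V$ weight $0$, each coordinate of $N$ weight $1$, and $D$ weight $2$. Let $\Psi$ be a product of at most five of these factors, with total weight $o$. There is $s_0>0$ such that, if $\|S\|\le s_0$,
\[
|\E_G\Psi|\le C\|S\|^{\lceil o/2\rceil},\qquad |\E_0\Psi-\E_G\Psi|\le C\tau .
\]
The second bound improves to $C\tau\|S\|$ if $D$ is a factor, and to $0$ if there are only two factors.
\end{lemma}

\begin{proof}
Each factor is the integral of $L_x$ against one of the signed measures $(1+|x|^4)\nu$, $\,x^{(i)}\nu$ and $\nu-\delta_0$, where $x^{(i)}$ is a coordinate of $x$. The measure of weight $j$ annihilates polynomials of degree less than $j$. For points $x_1,\dots,x_p$,
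\[
\E_G\prod_aL_{x_a}=e^{H},\qquad \E_0\prod_aL_{x_a}=\exp\int\Bigl(\prod_a(1+x_a^\top m)-1\Bigr)d\rho=e^{H+H'},
\]
where
\[
H=\sum_{a<b}x_a^\top Sx_b,\qquad H'=\sum_{I\subseteq[p],\,|I|\ge3}\ \int\prod_{a\in I}x_a^\top m\;d\rho .
\]
Put $l=1+\sum_a|x_a|^2$. On the supports, the bound $|x_a^\top m|\le B$ gives $|H|+|H'|\le C\|S\|l$ and $|H'|\le C\tau l^2$. For small $s_0$, any fixed power of $l$ times $e^{Cs_0l}$ has a bounded integral against the total variation of the product measure, by \eqref{eq:reg}.

The polynomial $H^j$ has degree $2j$, so it integrates to zero when $2j<o$. Taylor's formula for $e^H$ now gives the first bound. Next, by the mean value theorem,
\[
|e^{H+H'}-e^H-H'|\le C\tau\|S\|\,l^3e^{C\|S\|l}.
\]
This gives the second bound. The function $H'$ is affine in each $x_a$, so it integrates to zero if one of the measures is $\nu-\delta_0$. If $p=2$, then $H'=0$.
\end{proof}

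Insert the identity $1/Z=1-D+D^2-D^3+D^4/Z$ into \eqref{eq:bayes}. The last term contributes at most the expectation of $VD^4$, which has weight $8$. So for $\|S\|\le s_0$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:step}
\|Q_{k+1}-F_\nu(S_k)\|\le C\bigl(\tau_k\|S_k\|+\|S_k\|^4\bigr).
\end{equation}

The Gaussian half of the argument applies to every small $S\succeq0$, and shows that $F_\nu(S)=\E_G[NN^\top(1-D+D^2)]+O(\|S\|^4)$. Let $x,y\sim\nu$ be independent. Then
\[
\E_G[NN^\top]=\E[xy^\top e^{x^\top Sy}],\qquad
\E_G[NN^\top D]=\tfrac12\E\bigl[xy^\top|S(x+y)|^2\bigr]+O(\|S\|^3).
\]
The last expectation, with its factor $\frac12$, equals $S^2$. The product $NN^\top D^2$ has weight $6$. Hence
\begin{equation}\label{eq:exp}
F_\nu(S)=S+\tfrac12\cT_\nu(S)-S^2+G_\nu(S)+O(\|S\|^4),\qquad \cT_\nu(S)=\E[(x^\top Sy)^2xy^\top].
\end{equation}
Here $G_\nu$ is a homogeneous cubic in $S$ whose coefficients are polynomials in the moments of $\nu$.

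\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{An absolute bound.} We first show that $\|Q_{k+1}-F_\nu(S_k)\|\to0$ as $d\to\infty$, uniformly over $k$ and over all models satisfying \eqref{eq:reg}. By compactness, it suffices to consider a sequence along which $\nu\to\nu_\infty$ weakly and $S\to S_\infty$. By \eqref{eq:lyap}, under the Poisson process,
\[
\Bigl(\sum_jm_j,\ \sum_jm_jm_j^\top,\ \sum_j|m_j|^3\Bigr)\longrightarrow\bigl(S_\infty^{1/2}\xi,\ S_\infty,\ 0\bigr)
\]
in law. Couple these variables so that they converge almost surely. Expanding the logarithm shows that $L_x$ then tends to the Gaussian likelihood ratio, locally uniformly in $x$.

Since $\E_0L_x=1$ and the tails of $\nu$ are uniformly small, $(Z,N,V)$ converges in law to its Gaussian counterpart for $(\nu_\infty,S_\infty)$, in which $Z>0$. The mean of the nonnegative variable $V$ converges too, so $V$ is uniformly integrable. By \eqref{eq:bayes}, $Q_{k+1}\to F_{\nu_\infty}(S_\infty)$. The same argument in the Gaussian experiment shows that
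\begin{equation}\label{eq:cont}
F_\nu(S)\to F_{\nu_\infty}(S_\infty),
\end{equation}
using no assumption on the laws except weak convergence and the tail bound in \eqref{eq:reg}. This proves the claim. Letting $k\to\infty$ gives $\|Q-F_\nu(dRQR)\|\to0$ uniformly.

\emph{A relative bound.} In the tree experiment,
\[
|N|^4/Z^3+|N|^3\,|Z^{-2}-1|\le C\bigl(|N|^4+D^4+VD^4\bigr).
\]
For $Z\ge\frac12$ this follows from $|Z^{-2}-1|\le6|D|$ and Young's inequality. For $Z<\frac12$ it follows from \eqref{eq:bayes} and $16D^4\ge1$. Now $\E\bar x_{k+1}^{\otimes3}=\E_0[N^{\otimes3}/Z^2]$ and $\E|\bar x_{k+1}|^4=\E_0[|N|^4/Z^3]$. When $\|S_k\|\le s_0$, Lemma~\ref{lem:mom} therefore bounds both by $C(\tau_k+\|S_k\|^2)$. As $\|R\|\le d^{-1/2}$,
\[
\tau_{k+1}\le Cd^{-1/2}\bigl(\tau_k+\|S_k\|^2\bigr).
\]
If $\|Q\|<s_0$ and $d$ is large, it follows that $\limsup_k\tau_k\le Cd^{-1/2}\|Q\|^2$. Then \eqref{eq:step} gives
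\[
\|Q-F_\nu(dRQR)\|\le C\bigl(d^{-1/2}+\|Q\|\bigr)\|Q\|^3 .
\]
This proves the theorem when $\|Q\|$ is below a small constant depending on $\varepsilon$. The absolute bound proves it otherwise.
\end{proof}

\subsection{Inequalities for a uniform label}

Let $s$ be as in Theorem~\ref{thm:spec}, so that it is uniform on the vertices of a regular simplex. By symmetry, its map $F$ satisfies $F(\sigma I)=\Phi_K(\sigma)I$ for a scalar function $\Phi_K$. For an independent copy $s'$ we have $(s^\top s')^2=(K-2)s^\top s'+K-1$. Hence the matrices $C_v=\E[(v^\top s)ss^\top]$ satisfy
\begin{equation}\label{eq:Cv}
\tr C_v^2=(K-2)|v|^2,\qquad \tr C_v=0,\qquad C_vv'=C_{v'}v .
\end{equation}
In particular $\cT(I)=(K-2)I$ for this law, and $\Phi_K(\sigma)=\sigma+\frac{K-4}2\sigma^2+O(\sigma^3)$.

The inequality $\Phi_K(\sigma)<\sigma$ is known for $K\le4$ \cite{Sly,MSS}. We give short proofs, together with a bound for $K\ge5$ that is exact to second order.

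\begin{lemma}\label{lem:potts}
For $\sigma>0$ we have $\Phi_2(\sigma)<\sigma$, $\ \Phi_3(\sigma)<\sigma$, and $\Phi_4(\sigma)\le\sigma-\Phi_2(\sigma)^3/3$. For $K\ge5$,
\[
\Phi_K(\sigma)\le\frac{e^{(K-4)\sigma}-1}{K-4}.
\]
\end{lemma}

\begin{proof}
Observe the process $\sigma s+W_\sigma$, where $W$ is a Brownian motion. Let $\eta$ be the posterior law of the label at time $\sigma$, and put
\[
y=\sum_a\eta_a^2,\qquad v=\sum_a\eta_a(\eta_a-y)^2,\qquad \zeta=\sum_a\eta_a(\eta_a-y)^3 .
\]
Then $\sum\eta_a^3=y^2+v$ and $\sum\eta_a^4=y^3+3yv+\zeta$. By the filtering equation, $\eta$ is a martingale diffusion with generator $K\cL$, where
\[
\cL=\tfrac12\sum_{a,b}\eta_a\eta_b\,(1\{a=b\}-\eta_a-\eta_b+y)\,\partial_a\partial_b .
\]
Since $(K-1)\Phi_K=K\E y-1$ and $\cL y=y-y^2-2v$,
\begin{equation}\label{eq:der}
(K-1)\Phi_K'=K^2\,\E[y-y^2-2v].
\end{equation}

\emph{Case $K=2$.} Write $\phi=\Phi_2$. Let $m$ be the posterior mean of $s$, and let $c=1-m^2$. The martingale $m$ has quadratic variation $c^2d\sigma$. So $\E c=1-\phi$, $\phi'=\E c^2$, and by the Cauchy--Schwarz inequality,
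\[
\phi''=4\E c^2-6\E c^3\le4\phi'-6\phi'^2/(1-\phi).
\]
The function $f=(1+\phi)^2\phi'$ then satisfies
\[
\frac{f'}f\le4-\frac{4(1+2\phi)}{1-\phi^2}\,\phi'\le4-4f,
\]
because $(1+\phi)^2(1-\phi^2)\le1+2\phi$. As $f(0)=1$, we have $f\le1$. Integrating gives
\begin{equation}\label{eq:phi}
\phi+\phi^2+\phi^3/3\le\sigma .
\end{equation}

\emph{Case $K=3$.} Let $h=\sum_a(\eta_a-\frac13)^3=y^2+v-y+\frac29$. By \eqref{eq:der}, $\Phi_3'\le1-\frac92\E h$. We have $\cL h=3\sum_a(\eta_a-\frac13)c_a$, where $c_a=\eta_a^2(1-2\eta_a+y)$. Suppose $\eta_a>\eta_b$, and put $\alpha=\eta_a+\eta_b$ and $\beta=\eta_a^2+\eta_b^2\le y$. Then
\[
\frac{c_a-c_b}{\eta_a-\eta_b}=\alpha(1+y)-\alpha^2-\beta\ge(1-\alpha)(\alpha-\beta)\ge0 .
\]
Chebyshev's sum inequality gives $\cL h\ge0$. So $\E h\ge0$ and $\Phi_3'\le1$. Since $\Phi_3(\sigma)=\sigma-\sigma^2/2+O(\sigma^3)$, the claim follows.

\emph{Case $K=4$.} After a rotation, $s=(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$ for independent uniform signs. Given $\epsilon_1\epsilon_2$, the third coordinate of the observation is independent of the first two. Each of these two parts is a symmetric binary channel for $\epsilon_1\epsilon_2$, and their posterior means have second moments $\phi$ and $\phi^2$. We use the subadditivity of \cite{EKPS}: if the two posterior means have magnitudes $a$ and $b$, the joint posterior mean has conditional second moment
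\[
\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2 .
\]
Thus $\Phi_4\le\phi+\phi^2$, and \eqref{eq:phi} applies.

\emph{Case $K\ge5$.} Now let $h=(y-\frac1K)(y-\frac3K)+2v$. Equation \eqref{eq:der} reads
\[
\Phi_K'=1+(K-4)\Phi_K-\frac{K^2}{K-1}\,\E h ,
\]
so it suffices to prove $\E h\ge0$. Write $y_j=\sum_a\eta_a^j$. Then $h=2y_3-y^2-4y/K+3/K^2$, and
\[
\cL y_3=3(y_3-2y_4+yy_3),\qquad \cL (y^2)=2y\,\cL y+4(y_4-2yy_3+y^3).
\]
These give $\cL h=4y(1-y)(y-\frac1K)+(6+\frac8K-30y)v-16\zeta$, and so
\begin{equation}\label{eq:Lh}
\cL h+\Bigl(2-\frac2K\Bigr)h=\Bigl(y-\frac1K\Bigr)^2\Bigl(6-\frac6K-4y\Bigr)-\Bigl(30y-10-\frac4K\Bigr)v-16\zeta .
\end{equation}
Let $\delta=\sqrt y-y>0$ and $e_a=\eta_a-y$, so that $e_a\le\delta$. Expanding $\sum_a\eta_a(\delta-e_a)(e_a+v/\delta)^2\ge0$ gives $\zeta\le\delta v-v^2/\delta$. Also $16\delta+2y=16\sqrt y-14y\le\frac{32}7$, which for $K\ge5$ implies
\[
30y-10-\tfrac4K+16\delta\le28\bigl(y-\tfrac1K\bigr).
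\]
Therefore the right side of \eqref{eq:Lh} is at least
\[
\Bigl(y-\frac1K\Bigr)^2\Bigl(\frac{24}5-4y\Bigr)-28\Bigl(y-\frac1K\Bigr)v+\frac{16v^2}\delta
\ \ge\ \Bigl(y-\frac1K\Bigr)^2\Bigl(\frac{24}5-\frac{49}4\sqrt y+\frac{33}4y\Bigr),
\]
by minimizing over $v$. The last factor is a quadratic in $\sqrt y$ with discriminant $150.0625-158.4<0$, so it is positive. Hence $(\E h)'\ge-(2K-2)\E h$. Since $h=0$ at time zero, $\E h\ge0$.
\end{proof}

\subsection{Impossibility}\label{app:imp}

The passage from the tree to the graph follows the idea of \cite{MNS15}.

\begin{lemma}\label{lem:tree}
If a Dirichlet PABM has $Q=0$, then weak recovery is impossible.
\end{lemma}

\begin{proof}
Fix $k$. The ball of radius $k$ around vertex $1$, with its latent positions, converges in total variation to the first $k$ generations of the tree. This is the usual Poisson approximation of breadth-first search. In particular, the size of the ball is tight, and with probability tending to one it does not contain vertex $2$.

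Let $\mathcal U$ be the set of vertices at distance less than $k$ from vertex $1$. Reveal $A$ and all positions outside $\mathcal U$. With respect to $\nu^{\otimes\mathcal U}$, the remaining positions have a density proportional to
\[
\prod_{\text{edges }uv\text{ meeting }\mathcal U}\kappa(x_u,x_v)\prod_{\text{non-edges }uv\text{ meeting }\mathcal U}\Bigl(1-\frac dn\kappa(x_u,x_v)\Bigr).
\]
The first product defines the posterior on the tree. Both $\kappa$ and $Rx$ are bounded, and $n^{-1}\sum_{v\notin\mathcal U}x_v\to0$ in probability. So the second product is $\exp(-d|\mathcal U|+o_P(1))$, uniformly in the positions on $\mathcal U$. It follows that
\[
\limsup_n\E\bigl|\E[s_1\mid A,z_2]\bigr|^2\le\tr Q_k ,
\]
and the right side tends to zero as $k\to\infty$.

For any estimator, any label $a$ and any $i\ne j$, exchangeability now gives
\[
\bigl|\E[1\{\hat z_i=\hat z_j=a\}\,s_i^\top s_j]\bigr|\le\sqrt K\,\E\bigl|\E[s_1\mid A,z_2]\bigr|\to0 .
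\]
Thus $n^{-1}\sum_i1\{\hat z_i=a\}s_i\to0$ in $L^2$. Since $1\{z_i=b\}-1/K$ is linear in $s_i$, the overlap tends to $1/K$.
\end{proof}

We next describe the limits of Dirichlet PABMs with fixed $K$, $\Delta\le1$ and $d\to\infty$. Here $\gamma\le1/d$ and $\mu\le\|R\|\le d^{-1/2}$, so $M\to J/K$. The kernel and the basis functions in Theorem~\ref{thm:spec} are therefore uniformly bounded. A $\mathrm{Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ \cite{MA}. So, given $z_i$, each $(p_{i\ell}-M_{z_i\ell})/\sqrt\gamma$ has variance proxy $1/4$. Hence \eqref{eq:reg} holds for large $d$, with $B$ depending only on $K$.

Write $\tilde R=\sqrt d\,R$. Along a subsequence, $\gamma d\to t\in[0,1]$, the law $\nu$ converges to some $\nu_\infty$ together with all its moments, and
\begin{equation}\label{eq:lim}
\tilde R\to R_\infty=\begin{pmatrix}\Omega&\sqrt t\,I&0\\ \sqrt t\,I&0&0\\0&0&0\end{pmatrix},\qquad \|\Omega\|+t=\lim\Delta\le1,\qquad\|R_\infty\|\le1 .
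\end{equation}
By the central limit theorem for the Dirichlet law, $g$ is standard normal and independent of $s$ under $\nu_\infty$. In particular, the only nonzero third moments of $(s,g)$ under $\nu_\infty$ are those of $s$.

\begin{proof}[Proof of Theorems~\ref{thm:four} and~\ref{thm:five}(a)]
Suppose one of the statements is false. By Lemma~\ref{lem:tree}, there is a sequence of models satisfying its hypotheses with $K$ fixed, $d\to\infty$ and $q=\|Q\|>0$. Pass to a subsequence along which \eqref{eq:lim} holds, $Q\to Q_\infty$ and $Q/q\to U$. In the setting of Theorem~\ref{thm:five}(a), we have $t_K<t<2/(K-4)$.

By Theorem~\ref{thm:gauss} and \eqref{eq:cont},
\[
Q_\infty=F_{\nu_\infty}(S_\infty),\qquad S_\infty=R_\infty Q_\infty R_\infty .
\]
We first show that the $(s,g)$ block of $Q_\infty$ vanishes. This implies $S_\infty=0$, and so $Q_\infty=0$.

\textbf{Step 1: the limit is zero when $K\le4$.} Let $\sigma$ be the norm of that block. Then $S_\infty\preceq\sigma\diag(I,I,0)$. Monotonicity of $F$ and the independence of $s$ and $g$ give $\sigma\le\max\{\Phi_K(\sigma),\sigma/(1+\sigma)\}$. By Lemma~\ref{lem:potts}, $\sigma=0$.

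\textbf{Step 2: the limit is zero when $K\ge5$.} Now $\Omega=aI$ with $|a|\le1-t$. Permutations of the labels preserve the model, and they act on both $s$ and $g$ by the standard representation. Only scalar matrices commute with that representation. So the $(s,g)$ block of $Q_\infty$ is $\bigl(\begin{smallmatrix}\alpha&\beta\\ \beta&\omega\end{smallmatrix}\bigr)\otimes I$, and that of $S_\infty$ is $(S_{ij})\otimes I$ with
\[
S_{11}=a^2\alpha+2a\sqrt t\,\beta+t\omega,\qquad S_{12}=a\sqrt t\,\alpha+t\beta,\qquad S_{22}=t\alpha .
\]
Let $Y_1,Y_2$ be the $s$ and $g$ parts of the sufficient statistic $S_\infty x+S_\infty^{1/2}\xi$. Put $c=S_{12}/(1+S_{22})$ and $\sigma=S_{11}-cS_{12}$. Given $s$ and the observation, $g$ is normal with mean $Y_2/(1+S_{22})-cs$ and covariance $I/(1+S_{22})$. The posterior of $s$ depends only on $Y_1-cY_2$, which has law $N(\sigma s,\sigma I)$ given $s$. The fixed point equation thus becomes
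\begin{equation}\label{eq:fp}
\alpha=\Phi_K(\sigma),\qquad\beta=c(1-\alpha),\qquad\omega=\frac{t\alpha}{1+t\alpha}-c^2(1-\alpha).
\end{equation}

Suppose $\alpha>0$. Substituting gives $c=a\sqrt t\,\alpha/(1-t+2t\alpha)$, and then
\[
\frac\sigma\alpha=\frac{a^2(1+t)(1-t+t\alpha)}{(1-t+2t\alpha)^2}+\frac{t^2}{1+t\alpha}.
\]
If $t<1$, put $u=t\alpha/(1-t)$. The first term is at most $(1-t^2)(1+u)/(1+2u)^2\le(1-t^2)/(1+3u)$. If $t=1$, the first term vanishes. In both cases
\[
\sigma\le\alpha\,\E\frac1{1+\alpha X},\qquad X=\begin{cases}t&\text{with probability }t^2,\\3t/(1-t)&\text{with probability }1-t^2.\end{cases}
\]
Let $b=(K-4)/2$. The mean of $X$ is $(1+t)^3-1$ if $t<1$, and it is $1$ if $t=1$. The hypotheses on $t$ therefore give $bt<1$ and $\E X>b$.

Let $X'$ be uniform on $[0,2b]$. For every $y\ge0$,
\[
\E(y-X)_+=\max\{0,\ t^2y-t^3,\ y-\E X\}\le\max_{0\le p\le1}(py-bp^2)=\E(y-X')_+ ,
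\]
as one sees by taking $p=0,t^2,1$. The inequality is strict for large $y$. Integrating it against $2\alpha^2(1+\alpha y)^{-3}dy$ yields
\[
\sigma<\alpha\,\E\frac1{1+\alpha X'}=\frac{\log(1+(K-4)\alpha)}{K-4}.
\]
By Lemma~\ref{lem:potts}, $\Phi_K(\sigma)<\alpha$, contradicting \eqref{eq:fp}. So $\alpha=0$. Then $\beta=0$ by semidefiniteness, hence $c=0$, and $\omega=0$ by \eqref{eq:fp}.

\textbf{Step 3: the second-order term.} We now know that $q\to0$. Let $S=\tilde RQ\tilde R$. Theorem~\ref{thm:gauss} and \eqref{eq:exp} give
\begin{equation}\label{eq:second}
Q=S+\tfrac12\cT_\nu(S)-S^2+O(q^3).
\end{equation}
Hence $S/q\to U$ and $U=R_\infty UR_\infty$. Let $\Gamma$ project onto the sum of the eigenspaces of $R_\infty$ for $1$ and $-1$. Reading $U=R_\infty UR_\infty$ in an eigenbasis of $R_\infty$ shows that $U$ commutes with $R_\infty$ and that $U\preceq\Gamma$.

Since $\|\tilde R\|\le1$, we have $\tr S^{j+1}\le\tr Q^{j+1}$ for every integer $j\ge1$. Insert \eqref{eq:second}, divide by $q^{j+2}$, and pass to the limit. This gives $\tr[U^j(\frac12\cT_{\nu_\infty}(U)-U^2)]\ge0$. As $j\to\infty$, $U^j$ tends to the projection onto the eigenspace $\mathcal E\ne\{0\}$ of $U$ for the eigenvalue $1$. Choose an orthonormal basis of $\mathcal E$ consisting of eigenvectors $v=(v_s,v_g,0)$ of $R_\infty$. Only the third moments of $s$ contribute, so \eqref{eq:Cv} gives
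\begin{equation}\label{eq:key}
2\dim\mathcal E\le\sum_v\tr\bigl(C_{v_s}U_{ss}C_{v_s}U_{ss}\bigr)\le(K-2)\|U_{ss}\|^2\sum_v|v_s|^2 .
\end{equation}

A unit vector with $R_\infty v=\pm v$ satisfies
\begin{equation}\label{eq:evec}
v_g=\pm\sqrt t\,v_s,\qquad\Omega v_s=\pm(1-t)v_s,\qquad|v_s|^2=1/(1+t).
\end{equation}
If $t<1$, the $s$ parts belonging to opposite signs are orthogonal, so $\|U_{ss}\|\le\|\Gamma_{ss}\|\le1/(1+t)$. If $t=1$, we use $\|U_{ss}\|\le1$. Thus \eqref{eq:key} forces
\[
K\ge2+2(1+t)^3\quad\text{if }t<1,\qquad\qquad K\ge6\quad\text{if }t=1 .
\]
This contradicts $t_K<t<2/(K-4)$, and proves Theorem~\ref{thm:five}(a). It also proves Theorem~\ref{thm:four}, except when $K=4$ and $t=0$.

\textbf{Step 4: the third-order term.} Let $K=4$ and $t=0$. Then $U$ is supported on the three coordinates of $s$, and equality holds in \eqref{eq:key}. Writing the traces in an eigenbasis of $U$ shows that $C_vv'=0$ for all $v\in\mathcal E$ and $v'\in\mathcal E^\perp\subset\R^3$. By \eqref{eq:Cv}, each $C_v$ with $v\ne0$ is nonzero and traceless, so its kernel has dimension at most one. If $\mathcal E^\perp\ne\{0\}$, then $C_vv'=C_{v'}v=0$ would make both $\mathcal E$ and $\mathcal E^\perp$ at most one-dimensional. So $\mathcal E=\R^3$ and $\Omega^2=I$.

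Put $\delta=\sqrt{\gamma d}\to0$. By \eqref{eq:block}, each of the three $2\times2$ blocks of $\tilde R$ has one eigenvalue of modulus tending to $1$. Its unit eigenvector $(c_a,c_a')$ has $c_a>0$ and $|c_a'|=(1+o(1))\delta$. All other eigenvalues of $\tilde R$ tend to zero. Let $\Gamma'$ project onto these three eigenvectors. Let $\nu'$ be the law of the corresponding three coordinates of $x$, whose $a$th entry is $c_as^{(a)}+c_a'g^{(a)}$.

From $S=\tilde RQ\tilde R$ and $Q=S+O(q^2)$ we get
\[
\|(I-\Gamma')S\|\le o(1)\bigl(\|(I-\Gamma')S\|+q^2\bigr).
\]
So $S=\Gamma'S\Gamma'+o(q^2)$, and $q'=\|\Gamma'Q\Gamma'\|$ satisfies $q'/q\to1$. By \eqref{eq:exp}, replacing $S$ with $\Gamma'S\Gamma'$ changes $\Gamma'F_\nu(S)\Gamma'$ by $o(q^3)$. Also $\Gamma'S\Gamma'\preceq q'\Gamma'$. Theorem~\ref{thm:gauss} and monotonicity therefore give
\begin{equation}\label{eq:third}
q'\le\|F_{\nu'}(q'I)\|+o(q^3).
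\end{equation}

Expand the third moments of $\nu'$. Terms with exactly one factor from $g$ vanish, because $\E[g\mid s]=0$. Terms with two or three such factors are $o(\delta^2)$, because the corresponding moments tend to zero. Since $c_a=1-\delta^2/2+o(\delta^2)$, the third moment tensor of $\nu'$ is $(1-\frac32\delta^2)\E s^{\otimes3}+o(\delta^2)$. Hence, eventually,
\[
\cT_{\nu'}(I)=2(1-3\delta^2)I+o(\delta^2)\preceq2I .
\]
Moreover, $G_{\nu'}(I)$ tends to $I$ times the cubic coefficient of $\Phi_4$, which is at most $-\frac13$ by Lemma~\ref{lem:potts}. Now \eqref{eq:exp} gives $\|F_{\nu'}(q'I)\|\le q'-q'^3/3+o(q^3)$, contradicting \eqref{eq:third}.
\end{proof}

\subsection{Recovery below the threshold}

We use two published facts. Let $\psi_\nu(S)$ be the Kullback--Leibler divergence of $S^{1/2}x+\xi$ from $\xi$, where $x\sim\nu$ need not be centered. First, $\psi_\nu$ is convex on the semidefinite cone, with gradient $F_\nu/2$ \cite{RPD}. Second, let $\nu$ have bounded support, let the $x_i\sim\nu$ be independent, and let $\tilde R$ be any symmetric matrix. Consider the array $(n^{-1/2}x_i^\top\tilde Rx_j+\xi_{ij})_{i<j}$ with independent standard normal noise. By \cite{Ree,CMX}, its divergence from pure noise, divided by $n$, tends to
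\[
\sup_{Q\succeq0}\ \inf_{S\succeq0}\ \Bigl\{\psi_\nu(S)-\tfrac12\tr(SQ)+\tfrac14\tr(\tilde RQ\tilde RQ)\Bigr\}.
\]
Take $Q=F_\nu(S)$ and use convexity. For every $S\succeq0$, the limit is then at least
\begin{equation}\label{eq:pot}
\mathcal P(\nu,\tilde R,S)=\psi_\nu(S)-\tfrac12\tr\bigl(SF_\nu(S)\bigr)+\tfrac14\tr\bigl[(\tilde RF_\nu(S))^2\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:five}(b)]
Suppose the statement is false. By Theorem~\ref{thm:alg}, there is a sequence of models in which weak recovery is not possible, with $d\to\infty$, $\gamma d\to t$, $\Delta\le1$ and $\Delta\to1$. We may assume \eqref{eq:lim}, with $\Omega=\pm(1-t)I$. Write $\KL(A)$ for the divergence of the law of $A$ from the Erd\H{o}s--R\'enyi law with edge probability $d/n$. We show that $\KL(A)$ is of order $n$, and that this forces weak recovery.

\textbf{Step 1: the Gaussian limit.} Define $\Gamma$ as in the preceding proof, so that $R_\infty\Gamma R_\infty=\Gamma$. Put $\chi=\tr[\Gamma(\frac12\cT_{\nu_\infty}(\Gamma)-\Gamma)]$. By \eqref{eq:exp}, the three terms of $\mathcal P(\nu_\infty,R_\infty,\sigma\Gamma)$ are, up to $O(\sigma^4)$,
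\[
\tfrac14\sigma^2\tr\Gamma+\tfrac16\chi\sigma^3,\qquad-\tfrac12\sigma^2\tr\Gamma-\tfrac12\chi\sigma^3,\qquad\tfrac14\sigma^2\tr\Gamma+\tfrac12\chi\sigma^3 .
\]
Their sum is $\chi\sigma^3/6$. By \eqref{eq:evec}, if $t<1$ then $\tr\Gamma=K-1$ and $\Gamma_{ss}=I/(1+t)$. If $t=1$ then $\tr\Gamma=2(K-1)$ and $\Gamma_{ss}=I$. So \eqref{eq:Cv} gives
\[
\frac\chi{K-1}=\frac{K-2}{2(1+t)^3}-1\quad(t<1),\qquad\qquad\frac\chi{K-1}=\frac{K-6}2\quad(t=1).
\]
The hypothesis makes $\chi$ positive. Fix $\sigma>0$ such that $\mathcal P_0=\mathcal P(\nu_\infty,R_\infty,\sigma\Gamma)>0$.

\textbf{Step 2: transfer to the graph.} Let $T=d^{1/20}$ and $\mathcal B=\{i:|x_i|>T\}$. Form $A^\circ$ by resampling, as independent $\mathrm{Bernoulli}(d/n)$ variables, all entries that meet $\mathcal B$. This is the graph with latent positions $x_i^\circ=x_i1\{|x_i|\le T\}$, whose law we call $\nu^\circ$. The chain rule, data processing and convexity give
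\[
\KL(A)=\KL(A\mid\mathcal B)-I(A;\mathcal B)\ge\KL(A^\circ\mid\mathcal B)-H(\mathcal B)\ge\KL(A^\circ)-H(\mathcal B).
\]
Here $I$ is mutual information and $H$ is entropy. By \eqref{eq:reg}, $H(\mathcal B)/n\to0$ as $d\to\infty$.

Let $h_{ij}=x_i^{\circ\top}\tilde Rx_j^\circ$, so that $|h_{ij}|\le T^2$. In the spirit of \cite{DAM}, replace the entries $A^\circ_{ij}$ one at a time by $n^{-1/2}h_{ij}+\xi_{ij}$, and replace the reference law of each such entry by the standard normal. Let $\bar h$ be the conditional mean of $h_{ij}$ given all the other current entries. By the chain rule, the Bernoulli entry adds to the divergence of the other entries the amount
\[
\frac{\E\bar h^2}{2n}\Bigl(1+O(T^2d^{-1/2})+O(d/n)\Bigr),
\]
while the Gaussian entry adds $\E\bar h^2/(2n)+O(T^6n^{-3/2})$. Summing the differences over all pairs and applying \eqref{eq:pot},
\[
\liminf_n\frac{\KL(A^\circ)}n\ge\mathcal P(\nu^\circ,\tilde R,\sigma\Gamma)-O(T^6d^{-1/2}).
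\]
As $d\to\infty$, the right side tends to $\mathcal P_0$. This follows from \eqref{eq:cont} and the formula $\psi_\nu(S)=\frac12\int_0^1\tr(SF_\nu(uS))\,du$. So $\liminf_n\KL(A)/n\ge\mathcal P_0/2$ for all late terms of the sequence.

\textbf{Step 3: from divergence to labels.} Reveal the entries of $A$ in turn, and bound each conditional divergence by the chi-squared divergence. Jensen's inequality then gives
\[
\KL(A)\le\binom n2\frac1{n-d}\,\E\bigl(\E[x_1^\top\tilde Rx_2\mid A]\bigr)^2 .
\]
By Theorem~\ref{thm:spec}, the block of $\tilde R$ indexed by $(g,w)$ has norm at most $\gamma\sqrt d\le d^{-1/2}$. Every other entry of $\tilde R$ multiplies an entry of $s_1x_2^\top$ or of $x_1s_2^\top$.

Let $(z_i',x_i')_{i\le n}$ be a draw from the posterior given $A$, and put $\Xi=n^{-1}\sum_is_i^\top s_i'$. By exchangeability and the Cauchy--Schwarz inequality,
\[
\E\bigl\|\E[s_1x_2^\top\mid A]\bigr\|_F^2=\E[(s_1^\top s_1')(x_2^\top x_2')]=\E\Bigl[\Xi\cdot\frac1n\sum_jx_j^\top x_j'\Bigr]+O(1/n)\le C\sqrt{\E\Xi^2}+O(1/n),
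\]
where $C$ depends only on $K$. Combining this with Step 2,
\[
\mathcal P_0/2\le C\Bigl(\liminf_n\sqrt{\E\Xi^2}+1/d\Bigr).
\]
Hence $\liminf_n\E\Xi^2>0$ for large $d$.

Finally, $(1+\Xi)/K$ is the fraction of vertices on which $z'$ and $z$ agree. The average of this fraction over all relabelings of $z'$ is $1/K$, and its maximum is $\ov(z',z)$. So $|\Xi|/K\le K!\,(\ov(z',z)-1/K)$. Since $\Xi$ is bounded, $z'$ achieves weak recovery, a contradiction.
\end{proof}

\end{document}
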